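# Regression under spatial noise of unknown law: a sharp adaptation threshold for bounded, mixing, convex Gibbs fields

Claude

*Autonomous unpublished manuscript*

**Résumé.** On estime les contrastes $r(x)-r(x')$ d'une fonction de régression $s$-höldérienne sur $[0,1]^d$. Les covariables sont i.i.d., de densité majorée et minorée. Le bruit, indépendant des covariables, est un champ de Gibbs stationnaire, borné et mélangeant, à interactions convexes de portée finie entre $b\ge2$ sites au plus. La vitesse optimale à loi connue reste atteignable à loi inconnue, uniformément sur cette classe, si et seulement si $b\le 1+2d/s$.

**Mots-clés.** Régression spatiale, adaptation, champ de Gibbs, vitesse minimax.

**Abstract.** We estimate contrasts $r(x)-r(x')$ of an $s$-Hölder regression function on $[0,1]^d$ from $\hat{\mathbf n}$ lattice sites. The covariates are i.i.d., with a density bounded above and below. The noise is an independent stationary, bounded, polynomially mixing Gibbs field, with convex finite-range interactions among at most $b\ge 2$ sites. Its spatial dependence can improve the classical rate $\hat{\mathbf n}^{-s/(2s+d)}$ by a power of $\hat{\mathbf n}$. We prove that an estimator that does not know the interactions can attain the optimal known-law rate, in probability and uniformly over this class, **if and only if $b\le 1+2d/s$**. No logarithm is lost, even at equality. Above the threshold, we give a family of fields on which the known-law rate is $O(\hat{\mathbf n}^{-s/(s+d)})$, while the unknown-law minimax rate is exactly $\hat{\mathbf n}^{-\frac{b+3}{b+1}\frac{s}{2s+d}}$. Our estimator attains this rate too.

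**Keywords.** Spatial regression, adaptation, Gibbs field, minimax rate.

## Presentation of the estimator and assumptions

We observe
$$Y_{\mathbf i}=r(X_{\mathbf i})+\epsilon_{\mathbf i},\qquad \mathbf i\in\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\},\qquad \hat{\mathbf n}=n_1\cdots n_N ,$$
together with the $X_{\mathbf i}$. The function $r$ lies in the unit ball $\mathcal H_s$ of the Hölder space of order $s>0$ on $[0,1]^d$, where $s=1$ means Lipschitz. An unknown noise law can absorb a constant, so the loss of an estimator $g$ is
$$\mathcal E(g)=|g(x)-g(x')-r(x)+r(x')|,\qquad x\ne x'\text{ fixed}.$$

Fix integers $R\geq 1$ and $2\le b\le(R+1)^N$. Let $\mathcal B$ be the family of subsets of $\{0,\dots,R\}^N$ with $b$ elements. A *block* is a translate of some $B\in\mathcal B$. Put
$$\chi=\max\{d/s,\ (b-1)/2\}.$$

The estimator alternates two operations. It learns a score from the residuals at neighbouring sites, and then smooths that score over neighbouring covariates.

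**Probes.** Let $\lambda$ be the probability density on $\mathbb R^b$ proportional to $(1+|z|)^{-p}$, where $p=b+3$. A *probe* is a pair $(F,k)$ with $F:\mathbb R^b\to\mathbb R$ convex and Lipschitz, and $1\le k\le b$. It defines three functions,
$$\psi=(\partial_kF)*\lambda,\qquad S=\partial_k\psi,\qquad W=(\partial_kF)^2*\lambda .$$
Let $h_j=2^{-j}$, $t_j=Lh_j^s$ and $\gamma=\chi/(2\chi+2)$. The constants $L,K,\Gamma\ge1$ and $\kappa\le1$ are fixed in the proofs.

For each $\eta>0$, Lemma 2 below gives a finite set $\mathcal G_\eta$ of convex functions that does not depend on the noise law. The dictionary $\mathcal F_\eta$ consists of the probes $(F(\cdot-l\mathbf 1),k)$ with $F\in\mathcal G_\eta$, $k\le b$, and $l$ an integer satisfying $|l|\le1+2\eta^{-1}\sum_{j\ge0}t_j$.

**Runs.** There is one run for each $B\in\mathcal B$ and each integer $1\le J\le\log_2(b\hat{\mathbf n})$. Take $M\asymp\hat{\mathbf n}$ disjoint translates of $B$ in $\mathcal I_{\mathbf n}$. Form from them disjoint deterministic groups $\mathcal T_1,\dots,\mathcal T_J$ of sizes $M_j=\lfloor(1-2^{-\gamma})2^{-\gamma(J-j)}M\rfloor$. Set
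$$m_j=K2^{\gamma(J-j)},\qquad \nu_j(\eta)=K\eta^{-\chi}+m_jh_j^{-d}(\eta/t_j)^2 .$$
Start from $g_0=0$. Step $j\le J$ has three parts.

1. Split $\mathcal T_j$ into $\mathcal T'$ and $\mathcal T''$ by independent fair coins. For a block $\ell$, write $U_\ell=\eta^{-1}(Y_{\mathbf i}-g_{j-1}(X_{\mathbf i}))_{\mathbf i\in\ell}$.

2. Choose $\eta\in2^{\mathbb Z}$ with $\eta\ge t_{j-1}/\kappa$, and a probe in $\mathcal F_\eta$, such that
$$\hat S:=\sum_{\mathcal T'}S(U_\ell)\ge\nu_j(\eta),\qquad \hat W:=\sum_{\mathcal T'}W(U_\ell)\le\Gamma\hat S. \tag{1}$$
Take the first such choice in a fixed order. If there is none, the run stops. Otherwise the step is said to be *performed*.

3. On each dyadic cell $Q$ of side $h_j$, fit a polynomial $\hat P_Q$ of degree less than $s$ by least squares. The responses are $|\mathcal T''|\,\eta\,\psi(U_\ell)/\hat S$ for $\ell\in\mathcal T''$, and the regressor is the covariate at the $k$-th site of $\ell$. Let $\hat o_j$ be a median of the values of the $\hat P_Q$ at the centres of their cells. On $Q$, put $g_j=g_{j-1}+\hat P_Q-\hat o_j$ if $\sup_Q|\hat P_Q-\hat o_j|\le4t_{j-1}$, and put $g_j=g_{j-1}$ otherwise.

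The estimator $\hat r$ is the last iterate of a run that performs the most steps.

**Earlier work.** Spatial regression estimates were studied by Biau and Cadre (2004). To exploit proximity between sites, Dabo-Niang *et al.* (2016) added a kernel on the sites. Ahmed, Attouch, Dabo-Niang and Diop [1] gave a nearest neighbour version, developed in Ahmed *et al.* (2018). With $k^1_{\mathbf n}$ neighbouring sites and $s=1$, the bound in [1] is at best $(\log\hat{\mathbf n}/k^1_{\mathbf n})^{1/(d+2)}$. This is slower than the rate of Stone (1980) for independent data. It leaves open how much neighbouring sites can help when their dependence is unknown.

For random designs, Yang (2001) separated the effects of smoothness and of error dependence on the minimax rate. Xiao *et al.* (2003) used autocorrelation to reduce the asymptotic variance. For independent errors of unknown law, Jirak *et al.* (2014) adapt to irregular one-sided noise, and Feng *et al.* (2024) learn a convex loss in linear regression. Correcting an estimate with a score learned on a split sample goes back to Bickel (1982). We borrow smoothed Fisher information from Gupta *et al.* (2022). We know of no earlier result that identifies the order of interaction at which rate adaptation fails.

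**Assumptions.**

**(H1)** The $X_{\mathbf i}$ are i.i.d. and independent of the noise. Their unknown density $f$ on $[0,1]^d$ satisfies $0<f_0\le f\le f_1$.

**(H2)** The noise is the restriction to $\mathcal I_{\mathbf n}$ of a field on a discrete torus $\mathbb T$, with sides at least $n_1,\dots,n_N$, whose density is proportional to
$$\exp\Big(-\sum_{B\in\mathcal B}\sum_{\mathbf i\in\mathbb T}\Phi_B(y_{\mathbf i+B})\Big).$$
Each $\Phi_B:\mathbb R^b\to(-\infty,+\infty]$ is convex and equals $+\infty$ off $[-1,1]^b$. Weak limits on $\mathbb Z^N$ of such fields are also allowed.

**(H3)** For some $\theta>N\max(1,2s/d)$ and all $B,\mathbf i,\mathbf j$,
$$\alpha\big(\sigma(\epsilon_{\mathbf i+B}),\sigma(\epsilon_{\mathbf j+B})\big)\le C_0(1+\operatorname{dist}(\mathbf i,\mathbf j))^{-\theta}.$$
Here $\alpha$ is the strong mixing coefficient, and the distance is that of the torus or of $\mathbb Z^N$.

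The potentials need not be smooth and may contain hard constraints. For $s=1$, (H3) is weaker than the mixing assumptions of [1], where the response is also bounded. Unlike [1], we assume independent covariates and the structure (H2). The estimator uses $s,b,R,f_0,f_1$. Its dictionary is large, and we do not claim that it is computationally efficient.

The constants $c,C>0$ depend only on $N,d,s,b,R,f_0,f_1,\theta,C_0$. All results are for $\min_k n_k$ large in terms of these parameters and, for the lower bounds, of $|x-x'|$.

## Asymptotic results

Let $Z$ be standard Gaussian in $\mathbb R^b$ and independent of the noise. Let $\iota_B(\eta)$ be the trace of the Fisher information matrix, for location, of $\epsilon_B/\eta+Z$. Put $\iota=\max_B\iota_B$. By Lemma 1, $\iota$ is positive, continuous and nondecreasing. Define $\delta_{\mathbf n}$, $\eta_{\mathbf n}$ and $\delta^*_{\mathbf n}$ by
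$$\hat{\mathbf n}\,\iota(\delta_{\mathbf n})=\delta_{\mathbf n}^{-d/s},\qquad \hat{\mathbf n}\,\iota(\eta_{\mathbf n})=\eta_{\mathbf n}^{-\chi},\qquad \delta^*_{\mathbf n}=\Big(\frac{\hat{\mathbf n}\,\iota(\eta_{\mathbf n})}{\eta_{\mathbf n}^2}\Big)^{-s/(2s+d)}. \tag{2}$$
Lemma 1 gives $\delta_{\mathbf n}\le\delta^*_{\mathbf n}\le C\hat{\mathbf n}^{-s/(2s+d)}$. If $b\le1+2d/s$, then $\delta^*_{\mathbf n}=\delta_{\mathbf n}$.

**Theorem 1 (unknown law).** *Under (H1)–(H3), for all $r\in\mathcal H_s$ and $u\ge1$,*
$$\mathbb P\big(\mathcal E(\hat r)>u\,\delta^*_{\mathbf n}\big)\le C\exp(-cu^{c})+C\hat{\mathbf n}^{-c}. \tag{3}$$

**Theorem 2 (known law).** *Fix any laws satisfying (H1)–(H3). Some estimator that uses the noise law satisfies (3) with $\delta_{\mathbf n}$ in place of $\delta^*_{\mathbf n}$. Conversely, every estimator $g$, even one that uses these laws, satisfies*
$$\sup_{r\in\mathcal H_s}\mathbb P(\mathcal E(g)\ge c\,\delta_{\mathbf n})\ge1/4 .$$

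**Theorem 3 (the cost of an unknown law).** *Assume (H1), let $b>1+2d/s$, and let $C_0$ be large enough in terms of $N,b,R,\theta$. For each large $\mathbf n$ there is a family $(\mathbb P_\vartheta)$ of noise laws satisfying (H2) and (H3), each of which has*
$$\delta_{\mathbf n}\le C\hat{\mathbf n}^{-s/(s+d)},\qquad \delta^*_{\mathbf n}\le Cv_{\mathbf n},\qquad\text{where } v_{\mathbf n}=\hat{\mathbf n}^{-\frac{b+3}{b+1}\cdot\frac s{2s+d}},$$
*and such that every estimator $g$ not depending on $\vartheta$ satisfies*
$$\sup_\vartheta\sup_{r\in\mathcal H_s}\mathbb P_\vartheta(\mathcal E(g)\ge c\,v_{\mathbf n})\ge1/4 .$$

Above the threshold, $v_{\mathbf n}\hat{\mathbf n}^{s/(s+d)}$ is a positive power of $\hat{\mathbf n}$. This gives the main conclusion.

**Corollary.** *Let $C_0$ be large enough. An estimator that does not use the noise law can satisfy $\mathcal E=O_{\mathbb P}(\delta_{\mathbf n})$, uniformly over $\mathcal H_s$ and over (H1)–(H3), if and only if $b\le1+2d/s$.*

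For Lipschitz regression the condition is $b\le2d+1$, so unknown pair and triple interactions never affect the rate. When $s=d=1$ and $b=4$, the family of Theorem 3 allows the exponent $1/2$ if the law is known, and exactly $7/15$ if it is not. The classical exponent is $1/3$. The one-site marginals in this family have bounded Fisher information, so both gains are due to spatial dependence.

The main difficulty is that the score must be learned at a resolution as fine as the error to be corrected. Lemma 2 shows that a constant *relative* accuracy costs only $O(\eta^{-(b-1)/2})$ bits. It uses the Legendre transform of the negative log-density on a geometric sequence of spheres, which have dimension $b-1$. Describing $r$ at the same resolution costs $\eta^{-d/s}$ bits, and the threshold is where these costs meet.

## Proofs

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, with the same notation for random vectors. This distance is lower semicontinuous under weak convergence. We use two classical theorems.

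- Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, each $\epsilon_B$ has a log-concave law under (H2).
- The convex functions on a fixed cube of $\mathbb R^m$ that are bounded by $A$ and $A$-Lipschitz have a $\tau$-net in supremum norm of log-cardinality at most $C(A/\tau)^{m/2}$ (Bronshtein, 1976).

In Lemmas 1–3, $e$ is any log-concave vector in $[-1,1]^b$, and $\iota(\eta)$ is the trace of the Fisher information of $e/\eta+Z$. The constants there depend only on $b$.

### Information and probes

**Lemma 1.** *The function $\iota(\eta)$ is nondecreasing, $\iota(\eta)/\eta^2$ is nonincreasing, and $\frac12\min(1,\eta^2)\le\iota(\eta)\le b$. Moreover, for all $v\in\mathbb R^b$,*
$$H(e,e+v)\le C(1+|v|/\eta)\sqrt{\iota(\eta)}. \tag{4}$$

*Proof.* For $\Sigma\succ0$, let $\exp(-\rho)$ be the density of $\xi=e+\Sigma^{1/2}Z$. Put $a=\nabla\rho(\xi)$ and $I(\Sigma)=\mathbb Eaa^\top$. Prékopa's theorem and the identity $\nabla^2\rho=\Sigma^{-1}-\Sigma^{-1}\operatorname{Cov}(e|\xi)\Sigma^{-1}$ give $0\preceq\nabla^2\rho\preceq\Sigma^{-1}$. Hence
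$$|\Sigma^{1/2}(\nabla\rho(y)-\nabla\rho(z))|^2\le\langle\nabla\rho(y)-\nabla\rho(z),y-z\rangle. \tag{5}$$

Let $\xi'=\xi+G$, with $G\sim N(0,T)$ independent, and define $a'$ from $\xi'$ in the same way. Then $a'=\mathbb E(a|\xi')$ and $\mathbb E(G|\xi')=Ta'$. In particular $I(\Sigma+T)\preceq I(\Sigma)$. Apply (5) to two conditionally independent copies of $\xi$ given $\xi'$. This gives
$$\operatorname{tr}\Sigma\big(I(\Sigma)-I(\Sigma+T)\big)\le\mathbb E\langle a-a',\xi\rangle=\mathbb E\langle a',G\rangle=\operatorname{tr}TI(\Sigma+T).$$
So $\operatorname{tr}\Sigma I(\Sigma)$ is nondecreasing in $\Sigma$. Since $\iota(\eta)=\eta^2\operatorname{tr}I(\eta^2\mathrm{Id})$, both monotonicity claims follow. The bounds on $\iota$ come from the Cramér–Rao inequality and from $I(\Sigma)\preceq\Sigma^{-1}$.

By the triangle inequality, it suffices to prove (4) for $|v|\le\eta$. Let $e'=e+\varsigma Z$ with $0<\varsigma\le\eta$. Write $u^2$ for its density and $\mathsf h=H(e',e'+v)$. The affinity $t\mapsto\int u(z)u(z-tv)dz$ is even and log-concave. With the triangle inequality, this gives $H(e',e'+tv)\le(1+|t|)\mathsf h$.

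The function
$$\phi(z)=\frac{u(z-v)-u(z)}{u(z-v)+u(z)},$$
which is the test function of Baraud and Birgé (2018), is bounded by one and nondecreasing in the direction $v$. It satisfies
$$\mathbb E\phi(e'+v)-\mathbb E\phi(e')=\mathsf h^2,\qquad \mathbb E\phi(e')^2\le\mathsf h^2 .$$
It follows that $\|\phi(e'+tv)\|_2\le(2+|t|)\mathsf h$.

For an independent standard normal $\zeta$, we therefore have $\mathbb E\,\partial_v\phi(e'+\zeta v)\ge c\mathsf h^2$ and $\mathbb E\phi(e'+\zeta v)^2\le C\mathsf h^2$. Put $\Sigma=\varsigma^2\mathrm{Id}+vv^\top\preceq2\eta^2\mathrm{Id}$. Integration by parts and the Cauchy–Schwarz inequality give
$$c\,\mathsf h^2\le v^\top I(\Sigma)v\le\operatorname{tr}\Sigma I(\Sigma)\le\iota(\sqrt2\eta)\le2\iota(\eta).$$
Let $\varsigma\to0$. ∎

**Lemma 2.** *For every $\eta>0$ there is a set $\mathcal G_\eta$ of convex $C$-Lipschitz functions, with*
$$\log|\mathcal G_\eta|\le C(1+\eta^{-(b-1)/2}),$$
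*that has the following property. For every $e$, if $\exp(-\rho)$ is the density of $\xi=e/\eta+Z$, then some $F\in\mathcal G_\eta$ satisfies*
$$\mathbb E|\nabla F(\xi)-\nabla\rho(\xi)|^2\le\iota(\eta)/4 .$$

*Proof.* For $\eta>1$ take $\mathcal G_\eta=\mathcal G_1$, since $e/\eta$ lies in the cube. So let $\eta\le1$, and write $\iota=\iota(\eta)$ and $a=\nabla\rho$. Integration by parts and $0\preceq\nabla^2\rho\preceq\mathrm{Id}$ give
$$\mathbb E|a(\xi)|^4=\mathbb E\operatorname{div}(|a|^2a)(\xi)\le(b+2)\iota. \tag{6}$$
Also $|a(z)-z|=|\mathbb E(e/\eta\,|\,\xi=z)|\le\sqrt b/\eta$. Thus the Legendre transform $\rho^*$ is finite, and its subgradients at $u$ have norm at most $|u|+\sqrt b/\eta$. Since $\rho$ is differentiable, $a(z)$ is the unique maximizer of the concave function $u\mapsto\langle u,z\rangle-\rho^*(u)$.

*Restriction to spheres.* Fix a small $\tau>0$. Let $\varrho_l=\tau^{-1}(1+\tau^2)^{-l}$ for $0\le l\le l_1$, where $l_1$ is the first index with $\varrho_{l}\le\tau\eta$. Let $\mathcal S$ be the union of the centred spheres with these radii, and put
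$$F_0(z)=\max_{u\in\mathcal S}\{\langle u,z\rangle-\rho^*(u)+\rho^*(0)\}.$$
For almost every $z$, the maximum is attained at $\tilde u=\nabla F_0(z)$. By concavity and the uniqueness of $a=a(z)$, the segment from $a$ to $\tilde u$ meets $\mathcal S$ only at $\tilde u$. There are three cases.

- If $|a|\le\varrho_{l_1}$, the segment lies in the innermost ball, so $|a-\tilde u|\le2\tau\eta$.
- If $\varrho_{l+1}\le|a|\le\varrho_l$, it lies in that closed shell, so $|a-\tilde u|\le2(\varrho_l^2-\varrho_{l+1}^2)^{1/2}\le4\tau|a|$.
- If $|a|>\varrho_0$, then $|a-\tilde u|\le2|a|\le2\tau|a|^2$.

Let $q$ be the density of $\xi$, and let $\|\cdot\|$ be the norm of $L^2(q)$. By (6) and $\eta^2\le2\iota$, we get $\|\nabla F_0-a\|\le C\tau\sqrt\iota$.

*Counting.* The function $u\mapsto\rho^*(\varrho_lu)-\rho^*(0)$ is convex and vanishes at $0$. On the closed unit ball, its subgradients are bounded by $A_l=C_\tau\varrho_l/\eta$. Cover the unit sphere by finitely many smooth charts defined on a cube of $\mathbb R^{b-1}$. In each chart, with coordinate $y$, the function becomes convex after adding $CA_l|y|^2$. Indeed, it is a supremum of functions with Hessian at least $-CA_l\,\mathrm{Id}$.

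Bronshtein's theorem now gives a $\tau^2$-net, independent of $e$, for the restrictions of $\rho^*-\rho^*(0)$ to $\mathcal S$. Its log-cardinality is at most
$$C_\tau\sum_l(\varrho_l/\eta)^{(b-1)/2}\le C_\tau\eta^{-(b-1)/2}.$$
For each member $\beta$ of the net, put the function $z\mapsto\sup_{u\in\mathcal S}\{\langle u,z\rangle-\beta(u)\}$ in $\mathcal G_\eta$. These functions are convex and $\tau^{-1}$-Lipschitz. One of them, say $F$, satisfies $|F-F_0|\le\tau^2$.

*Gradients.* Put $D=F-F_0$. The distributional Laplacians of $F$ and $F_0$ are nonnegative measures. The integrals of $q$ against them are $\mathbb E\langle\nabla F,a\rangle$ and $\mathbb E\langle\nabla F_0,a\rangle$. Integration by parts therefore gives
$$\|\nabla D\|^2\le\tau^2\big(\mathbb E\langle\nabla F+\nabla F_0,a\rangle+\mathbb E|\langle\nabla D,a\rangle|\big)\le2\tau^2\sqrt\iota\,\big(\|\nabla F_0\|+\|\nabla D\|\big).$$
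Hence $\|\nabla D\|\le C\tau\sqrt\iota$. Choose $\tau$ small enough. ∎

**Lemma 3.** *Every probe in $\mathcal F_\eta$ satisfies $0\le S\le C$, $\psi^2\le W\le C$, and*
$$S(z+v)\le(1+|v|)^pS(z),\qquad W(z+v)\le(1+|v|)^pW(z). \tag{7}$$
*If $F$ is the function that Lemma 2 provides for $e$, then for some $k$ the probe $(F,k)$ satisfies*
$$\mathbb ES(e/\eta)\ge c\,\iota(\eta),\qquad \mathbb EW(e/\eta)\le C\iota(\eta). \tag{8}$$

*Proof.* Both $S$ and $W$ are convolutions of $\lambda$ with nonnegative measures, and $\lambda(z+v)\le(1+|v|)^p\lambda(z)$. This proves (7). The uniform bounds follow from $|\partial_kF|\le C$, from $|\nabla\lambda|\le p\lambda$, and from Jensen's inequality.

Lemma 2 gives $\mathbb E\langle\nabla F,\nabla\rho\rangle(\xi)\ge\iota/2$ and $\mathbb E|\nabla F(\xi)|^2\le3\iota$. Hence, for some $k$, the integral of $q$ against the measure $\partial_k^2F$ is at least $\iota/(2b)$. Since $\lambda$ dominates a constant multiple of the Gaussian density, the first bound in (8) follows.

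For a bounded version of $\partial_kF$, (4) gives
$$\|\partial_kF(e/\eta+v')\|_2\le\|\partial_kF(e/\eta+v)\|_2+C(1+|v-v'|)\sqrt\iota .$$
Square this and integrate, with $v$ standard Gaussian and $v'$ of density $\lambda$. Since $\lambda$ has a finite second moment, we get the second bound. ∎

### One step of the estimator

Fix a run and condition on the whole noise field. Write $e_\ell$ for the noise in block $\ell$. We define offsets $c_j$ recursively, with $c_0=0$, and put $\Delta_j=r-g_j-c_j$. At step $j$,
$$U_\ell=z_\ell+V_\ell,\qquad z_\ell=(e_\ell+c_{j-1}\mathbf 1)/\eta .$$
Given the earlier steps, the coordinates of all the $V_\ell$ are independent copies of $\Delta_{j-1}(X)/\eta$.

Suppose the step is performed. Let $V^0$ be a fresh copy of $V_\ell$ with its $k$-th coordinate set to zero, and put
$$\mu=\sum_{\mathcal T''}\mathbb E_{V^0}\psi(z_\ell+V^0),\qquad o_j=\eta\mu/\hat S,\qquad c_j=c_{j-1}+\hat o_j-o_j .$$

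Call the unit cube *good*. Call a cell $Q$ of level $j$ good if its parent is good and
$$\sup_Q|\hat P_Q-o_j-\Delta_{j-1}|\le t_j. \tag{9}$$
A cell that has a good parent but violates (9) is *lost at step $j$*. For a constant $\beta_0>0$ chosen below, let $\Omega_j$ be the event that:

- steps $1,\dots,j$ are performed;
- the volume lost at each step $l\le j$ is at most $\exp(-\beta_0m_l)$;
- the level-$j$ cells containing $x$ and $x'$ are good.

For $K$ large, more than half of the cells are good on $\Omega_j$. We claim that on $\Omega_j$,
$$|\Delta_j|\le t_j\ \text{ on good cells},\qquad|c_j-c_{j-1}|\le2t_{j-1},\qquad|\Delta_j-\Delta_{j-1}|\le6t_{j-1}. \tag{10}$$
This follows by induction from $|\Delta_0|\le t_0$. On good cells $|\hat P_Q-o_j|\le2t_{j-1}$, so $|\hat o_j-o_j|\le2t_{j-1}$. The update is therefore accepted on these cells, and there $\Delta_j=\Delta_{j-1}+o_j-\hat P_Q$. On every cell the update has size at most $4t_{j-1}$.

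For any probe, put $\bar S=\frac12\sum_{\mathcal T_j}S(z_\ell)$ and $\bar W=\frac12\sum_{\mathcal T_j}W(z_\ell)$.

**Lemma 4.** *Given $\Gamma$, the constants $L,\kappa,\beta_0,K$ can be chosen so that the following holds. On $\Omega_{j-1}$, conditionally on the noise and the earlier steps, with probability at least $1-C\exp(-cm_j)$:*

*(a) if step $j$ is performed, then $\Omega_j$ holds;*

*(b) step $j$ is performed whenever some allowed $\eta$ and some probe in $\mathcal F_\eta$ satisfy $\bar S\ge2\nu_j(\eta)$ and $\bar W\le\Gamma\bar S/4$.*

*Proof.* We choose a small $\omega\le1/28$, and then $L,\kappa,\beta_0,K$, in that order.

*Perturbation.* By (10), $|\Delta_{j-1}|/\eta\le\kappa$ on good cells. On the set lost at step $l<j$, we have $|\Delta_{j-1}|/\eta\le C\kappa2^{s(j-l)}$. That set has volume at most $\exp(-\beta_0K2^{\gamma(j-l)})$. So for $K$ large, $\mathbb E|\Delta_{j-1}(X)/\eta|^p\le2\kappa^p$.

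Let each coordinate of a vector $V$ be either a copy of $\Delta_{j-1}(X)/\eta$ or a number in $[-\kappa,\kappa]$. For $\kappa$ small, $\mathbb E(1+|V|)^p\le(1+2b\kappa)^p\le1+\omega$. By (7) and Jensen's inequality,
$$|\mathbb ES(z+V)-S(z)|\le\omega S(z),\qquad|\mathbb EW(z+V)-W(z)|\le\omega W(z). \tag{11}$$

*Selection.* Put $S'=\sum_{\mathcal T''}S(z_\ell)$ and $W'=\sum_{\mathcal T''}W(z_\ell)$. For a fixed probe, each of $\hat S,S',\hat W,W'$ is a sum of independent variables in $[0,C]$. By (11) and Bernstein's inequality, except with probability $C\exp(-c\nu_j(\eta))$,
$$\begin{aligned}\max(|\hat S-\bar S|,|S'-\bar S|)&\le3\omega\bar S+\omega\nu_j(\eta),\\ \max(|\hat W-\bar W|,|W'-\bar W|)&\le3\omega\bar W+\omega\nu_j(\eta).\end{aligned} \tag{12}$$
We have $\log|\mathcal F_\eta|\le C(1+\eta^{-\chi})$. So for $K$ large, (12) holds for all allowed $\eta$ and all probes, except with probability at most
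$$C\sum_\eta\exp(-cm_j\eta^2/t_j^2)\le C\exp(-cm_j).$$
Statement (b) follows from (12). Also, (1) and (12) show that the selected probe satisfies $|S'-\hat S|\le14\omega\hat S$ and $W'\le C\hat S$. In particular $n':=|\mathcal T''|\ge c\hat S$.

*Update.* Condition further on the coins and on the covariates in $\mathcal T'$, and assume (12). Let $X_\ell$ be the $k$-th covariate of block $\ell\in\mathcal T''$. Let $Q$ have a good parent, and let $y\in Q$. Integrate $\partial_k\psi=S$ along the $k$-th coordinate and use (11). This gives
$$\Big|\sum_{\mathcal T''}\mathbb E[\psi(U_\ell)\,|\,X_\ell=y]-\mu-\frac{\hat S\Delta_{j-1}(y)}\eta\Big|\le\frac{16\omega\hat St_{j-1}}\eta. \tag{13}$$
Similarly, $\sum_{\mathcal T''}\mathbb E[\psi(U_\ell)^2|X_\ell=y]\le C\hat S$ and $\mu^2\le Cn'\hat S$.

The function $g_{j-1}$ is a polynomial of degree less than $s$ on $Q$. Hence some polynomial $P$ of degree less than $s$ satisfies $\sup_Q|P-\Delta_{j-1}|\le Ch_j^s$. Let $\phi$ be the vector of monomials of these degrees, rescaled to $Q$ and set to zero off $Q$. The coefficient vector of $\hat P_Q-o_j-P$ is
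$$\hat G^{-1}\frac{\eta}{\hat Sh_j^d}\sum_{\mathcal T''}\zeta_\ell,$$
where
$$\hat G=\frac1{n'h_j^d}\sum_{\mathcal T''}\phi\phi^\top(X_\ell),\qquad \zeta_\ell=\Big[\psi(U_\ell)-\frac\mu{n'}-\frac{\hat SP(X_\ell)}{n'\eta}\Big]\phi(X_\ell).$$
Since $n'h_j^d\ge cm_j$, (H1) and Bernstein's inequality give $\hat G\succeq c\,\mathrm{Id}$, except with probability $C\exp(-cm_j)$.

The $\zeta_\ell$ are independent, with $|\zeta_\ell|\le C$ and $\sum\mathbb E|\zeta_\ell|^2\le C\hat Sh_j^d$. Their sum therefore deviates from its mean by more than $\omega\hat Sh_j^dt_j/\eta$ with probability at most
$$C\exp(-c\hat Sh_j^dt_j^2/\eta^2)\le C\exp(-cm_j).$$
The mean is controlled by (13). Outside these exceptional events, the left side of (9) is at most $C'(\omega t_{j-1}+h_j^s)$, where $C'$ depends only on $d,s,f_0,f_1$. This is at most $t_j$ when $\omega$ is small and $L$ is large.

So each cell is lost with probability at most $C\exp(-2\beta_0m_j)$, for some $\beta_0>0$ that does not depend on $K$. Apply this bound to the cells of $x$ and $x'$, and apply Markov's inequality to the lost volume. This proves (a). ∎

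### Proof of Theorem 1

Write $\eta_*=\eta_{\mathbf n}$ and $\delta_*=\delta^*_{\mathbf n}$. For large $\mathbf n$, (2) gives $\delta_*\le\eta_*\le1$ and
$$\delta_*^{-d/s}\le\eta_*^2\,\delta_*^{-2-d/s}=\eta_*^{-\chi}\le b\hat{\mathbf n}. \tag{14}$$

*A reference run.* Choose $B$ with $\iota_B(\eta_*)=\iota(\eta_*)$. Let $A$ and $A'$ be large constants, and let $J$ be the largest integer with $h_J\ge A'\delta_*^{1/s}$. By (14), $(B,J)$ is one of the runs. For $j\le J$, let $\eta_j$ be the least power of two that is at least
$$\max\big(t_{j-1}/\kappa,\ A\eta_*2^{\gamma(J-j)/\chi}\big).$$
Put $\iota_j=\iota_B(\eta_j)$. By Lemma 1, $M_j\iota_j\ge c2^{-\gamma(J-j)}\eta_*^{-\chi}$. On the other hand, $\gamma-1+2\gamma/\chi=-\gamma$, so
$$\nu_j(\eta_j)\le C2^{-\gamma(J-j)}\big(A^{-\chi}\eta_*^{-\chi}+h_J^{-d}+A^2\eta_*^2h_J^{-d-2s}\big).$$
Choose $A$ large, and then $A'$. By (14), the ratio $M_j\iota_j/\nu_j(\eta_j)$ then exceeds any prescribed constant, for all $j\le J$. In particular,
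$$M_j\iota_j\ge\max(\eta_j^{-\chi},2^{\gamma J}). \tag{15}$$

*A good event for the noise.* Consider a function of a block with values in $[0,C]$ and mean $\mathsf m$. The covariance of its values on two blocks is at most $C\min(\mathsf m,\alpha)$ in absolute value, where $\alpha$ is their mixing coefficient. By (H3), its sum over $\mathcal T_j$ has variance at most $CM_j\mathsf m^{1-N/\theta}$.

Apply Chebyshev's inequality to the probe in (8), at scale $\eta_j$. We obtain
$$\sum_{\mathcal T_j}S(e_\ell/\eta_j)\ge cM_j\iota_j,\qquad\sum_{\mathcal T_j}W(e_\ell/\eta_j)\le CM_j\iota_j, \tag{16}$$
except with probability $C\iota_j^{-N/\theta}/(M_j\iota_j)$. The constants in (16) depend only on $b$.

Lemma 1 and (15) give $\iota_j^{-1}\le2(M_j\iota_j)^{2/\chi}$. Since $\theta\chi>2N$, the exceptional probability is at most $C2^{-cJ}$. Hence (16) holds for all $j\le J$ with probability at least $1-C\hat{\mathbf n}^{-c}$. Condition on a noise field for which it holds.

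On $\Omega_{j-1}$, translate this probe by $l\mathbf 1$, where $l$ is an integer nearest to $c_{j-1}/\eta_j$. By (10), the translate belongs to $\mathcal F_{\eta_j}$. By (7) and (16), it meets the condition of Lemma 4(b), with $\Gamma$ depending only on $b$. Thus the reference run performs at least $j$ steps, except with probability $C\exp(-c2^{\gamma(J-j)})$.

*The selected run.* Let $i$ be an integer with $0\le2i\le J$. Sum the bound of Lemma 4(a) over the steps $j\le J-2i$ of all runs $(B',J')$ with $J'\ge J-i$. Except with probability $C\exp(-c2^{\gamma i})$, both of the following hold:

- the reference run performs at least $J-i$ steps;
- every run that performs at least $J-i$ steps satisfies its event $\Omega_{J-2i}$.

The selected run then satisfies $\Omega_{J-2i}$. Each later step $j$ changes its iterate by at most $4t_{j-1}$. By (10),
$$\mathcal E(\hat r)\le Ct_{J-2i}\le C2^{2si}\delta_* .$$
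When $2i>J$, the bound $\mathcal E(\hat r)\le C2^{2si}\delta_*$ holds surely, because $\hat r$ is bounded. This proves (3). ∎

### Proof of Theorem 2

If the law is known, keep in $\mathcal G_\eta$ only the functions that Lemma 2 provides for the vectors $\epsilon_B$, $B\in\mathcal B$. Then $\log|\mathcal F_\eta|\le C(1+\eta^{-d/s})$. The preceding proof applies with $\chi=d/s$ and gives the upper bound.

For the lower bound we use a subadditivity inequality, similar to that of Daskalakis and Pan (2017) for Bayesian networks. For a convex function $\Phi$, put
$$\nabla_v^2\Phi(y)=\Phi(y+v/2)+\Phi(y-v/2)-2\Phi(y)\in[0,\infty].$$
If a vector $\xi$ has log-concave density $\exp(-\rho)$, then
$$\tfrac12H^2(\xi,\xi+v)=\mathbb E\big[1-\exp\big(-\tfrac12\nabla_v^2\rho(\xi)\big)\big].$$
On the torus, $\nabla_v^2\rho$ is a sum of nonnegative terms, one for each block. The function $t\mapsto1-\exp(-t)$ is subadditive on $[0,\infty]$. By Prékopa's theorem, the marginal density of a block is $\exp(-\Phi_B)$ times a log-concave function. Therefore
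$$H^2(\epsilon,\epsilon+v)\le\sum_{B,\mathbf i}H^2(\epsilon_{\mathbf i+B},\epsilon_{\mathbf i+B}+v_{\mathbf i+B}).$$
If $\|v\|_\infty\le\eta$, then (4) gives
$$H^2(\epsilon,\epsilon+v)\le C\iota(\eta)\,\#\{\mathbf i:v_{\mathbf i}\ne0\}. \tag{17}$$
This bound survives restriction to $\mathcal I_{\mathbf n}$. It also survives weak limits, since $\iota(\eta)$ is weakly continuous on laws supported in the cube.

Take a smooth radial function $\phi\ge0$, supported in the unit ball, with $\phi(0)=1$. For small $h$, let $r_0=0$ and
$$r_1=ch^s\big[\phi((\cdot-x)/h)-w_h\,\phi((\cdot-x')/h)\big], \tag{18}$$
where $w_h\in[c,C]$ is chosen so that $\mathbb Er_1(X)=0$. For a small enough leading constant, $r_1\in\mathcal H_s$ and $|r_1|\le h^s$. The contrasts of $r_0$ and $r_1$ differ by at least $ch^s$.

By (17), the squared Hellinger distance between the two laws of the data is at most $C\hat{\mathbf n}h^d\iota(h^s)$. This is at most $1/4$ when $h=c\delta_{\mathbf n}^{1/s}$. The total variation distance is then at most $1/2$, and Le Cam's two-point argument completes the proof. ∎

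### Proof of Theorem 3

We perturb a convex constraint by small caps, as in lower bounds for set estimation (Korostelev and Tsybakov, 1993). The prior on the caps is chosen to cancel the partition function.

*The fields.* Regard $\mathcal I_{\mathbf n}$ as a torus and fix $B\in\mathcal B$. Let $w$ be the probability density proportional to $(1-y^2)^4$ on $[-1,1]$. Fix $\tau\in(0,1)$ such that $p_\tau=\int_{1-\tau}^1w\le1/(2b^2)$. Put $\varrho=\sqrt{b-\tau}$ and $\eta=c'\hat{\mathbf n}^{-2/(b+1)}$, with $c'$ small.

Let $u_1,\dots,u_m$ be a maximal $\sqrt\eta$-separated set of unit vectors with nonnegative coordinates. Then $m\le C\eta^{-(b-1)/2}$. For $\vartheta\in[0,1]^m$, put
$$D_\vartheta=\{z\in\mathbb R^b:\langle u_l,z\rangle\le\varrho+\eta\vartheta_l\text{ for all }l\}.$$
Let $\mathbb P_\vartheta$ have density
$$\mathcal Z_\vartheta^{-1}\prod_{\mathbf i}w(y_{\mathbf i})\,\mathbb I\{y_{\mathbf i+B}\in D_\vartheta\}.$$
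This law satisfies (H2).

If $z\in[-1,1]^b$ and $\langle u_l,z\rangle\ge\varrho$, then every coordinate of $z$ is at least $1-\tau$. So a block with one coordinate below $1-\tau$ satisfies its constraint. This has three consequences.

- Each one-site conditional law is $w$ truncated at a point of $[1-\tau,1]$, and it depends on at most $b^2$ nearby sites. The sum of the total variation influences on a site is at most $b^2p_\tau\le1/2$. Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20) then gives exponential decay of $\alpha$ between blocks, uniformly in $\vartheta$ and $\mathbf n$. Thus (H3) holds.
- The marginal density on any set $\Lambda$ of sites is at most $2^{|\Lambda|}\prod_\Lambda w$.
- The density of $\epsilon_B$ is at least $c\,\mathbb I_{D_\vartheta}\prod_Bw$. Indeed, with probability at least $c$, all sites outside $B$ that interact with $B$ lie below $1-\tau$.

The set $D_\vartheta$ contains the centred ball of radius $\varrho$. By maximality of the net, its points with nonnegative coordinates satisfy
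$$|z|\le\frac{\varrho+\eta}{1-\eta/2}\le\varrho+C\eta. \tag{19}$$

*Their information.* Consider the lines parallel to $\mathbf 1$ within a small fixed distance of the diagonal. By (19), they leave $D_\vartheta$ inside a fixed compact subset of $(-1,1)^b$. For small $t$, it follows that
$$H^2(\epsilon_B,\epsilon_B+t\mathbf 1)\ge\mathbb P_\vartheta(\epsilon_B+t\mathbf 1\notin D_\vartheta)\ge ct .$$
Lemma 1 gives $\iota(t)\ge ct$ for all $t\le1$. Inserting this in (2), we get $\delta_{\mathbf n}\le C\hat{\mathbf n}^{-s/(s+d)}$ and $\eta_{\mathbf n}\le C\hat{\mathbf n}^{-2/(b+1)}$. Hence $\delta^*_{\mathbf n}\le Cv_{\mathbf n}$.

*The mixture.* Let $\Pi_l$ be the set of $z\in D_{(1,\dots,1)}\cap[-1,1]^b$ with $\langle u_l,z\rangle\ge\varrho$. By (19), $\Pi_l$ has volume at most $C\eta^{(b+1)/2}$. Also, every $z\in\Pi_l$ satisfies $\big|u_l-z/|z|\big|\le C\sqrt\eta$. So each point belongs to at most $C$ of these caps.

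For $c'$ small, under every $\mathbb P_\vartheta$ the probability that some block $\epsilon_{\mathbf i+B}$ falls in $\Pi_l$ is at most $C\hat{\mathbf n}\eta^{(b+1)/2}\le1/2$. Consequently, changing $\vartheta_l$ alone changes $\mathcal Z_\vartheta$ by a factor of at most two.

Give $\vartheta$ the prior density proportional to $\mathcal Z_\vartheta\prod_l4(1-\vartheta_l)^3$. Then $\vartheta_l$ has density at most $8(1-\vartheta_l)^3$, so $\mathbb E(1-\vartheta_l)^{-2}\le4$. The mixture of the $\mathbb P_\vartheta$ has density
$$\bar q(y)\propto\prod_{\mathbf i}w(y_{\mathbf i})\prod_l(1-T_l(y))_+^4,\qquad T_l(y)=\eta^{-1}\Big(\max_{\mathbf i}\langle u_l,y_{\mathbf i+B}\rangle-\varrho\Big)_+ .$$
The function $\sqrt{\bar q}$ is Lipschitz.

At almost every $y$ with $\bar q(y)>0$, the gradient $\nabla T_l$ either vanishes, or has norm $1/\eta$ and is supported on one block whose value lies in $\Pi_l$. So each site carries at most $C$ of these gradients. Under the joint law of $(\vartheta,\epsilon)$, we have $T_l(\epsilon)\le\vartheta_l$. The Fisher information matrix $\bar I$ of $\bar q$ therefore satisfies
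$$\operatorname{tr}\bar I\le C\hat{\mathbf n}\int\frac{w'^2}w+C\eta^{-2}\sum_l\mathbb E(1-\vartheta_l)^{-2}\le C\hat{\mathbf n}^{(b+3)/(b+1)}.$$

*Conclusion.* Compare $r_0$ and $r_1$ from (18) under the noise density $\bar q$. The vector $v=(r_1(X_{\mathbf i}))_{\mathbf i}$ has independent centred coordinates. The squared Hellinger distance between the two laws of the data is thus at most
$$\tfrac14\mathbb E\,v^\top\bar Iv\le Ch^{2s+d}\operatorname{tr}\bar I .$$
This is at most $1/4$ when $h^s=cv_{\mathbf n}$. Le Cam's argument gives an error probability of at least $1/4$ for one of $r_0,r_1$, on average over $\vartheta$. The same bound therefore holds for some $\vartheta$. ∎

**Remark.** The density bounds above and Prékopa's theorem show that the one-site density under $\mathbb P_\vartheta$ is $w\exp(-\Psi)$, with $\Psi$ convex and $|\Psi|\le C$ on $(-1,1)$. Hence $|\Psi'(y)|\le C/(1-|y|)$. Its Fisher information is therefore bounded, as stated after the Corollary.

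## Bibliographie

[1] Ahmed, M.S., Attouch, M.K., Dabo-Niang, S. and Diop, A. *Estimation nonparamétrique de la fonction de régression par la méthode des k-plus proches voisins pour données spatiales.*

[2] Ahmed, M.S., N'diaye, M., Attouch, M.K. and Dabo-Niang, S. (2018). *k-nearest neighbors prediction and classification for spatial data.* arXiv:1806.00385.

[3] Baraud, Y. and Birgé, L. (2018). *Rho-estimators revisited: general theory and applications.* Annals of Statistics, **46**, 3767–3804.

[4] Biau, G. and Cadre, B. (2004). *Nonparametric spatial prediction.* Statistical Inference for Stochastic Processes, **7**, 327–349.

[5] Bickel, P.J. (1982). *On adaptive estimation.* Annals of Statistics, **10**, 647–671.

[6] Bronshtein, E.M. (1976). *ε-entropy of convex sets and functions.* Siberian Mathematical Journal, **17**, 393–398.

[7] Dabo-Niang, S., Ternynck, C. and Yao, A.-F. (2016). *Nonparametric prediction of spatial multivariate data.* Journal of Nonparametric Statistics, **28**, 428–458.

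[8] Daskalakis, C. and Pan, Q. (2017). *Square Hellinger subadditivity for Bayesian networks and its applications to identity testing.* Conference on Learning Theory.

[9] Feng, O.Y., Kao, Y.-C., Xu, M. and Samworth, R.J. (2024). *Optimal convex M-estimation via score matching.* arXiv:2403.16688.

[10] Georgii, H.-O. (2011). *Gibbs Measures and Phase Transitions*, 2nd edition. De Gruyter.

[11] Gupta, S., Lee, J.C.H., Price, E. and Valiant, P. (2022). *Finite-sample maximum likelihood estimation of location.* Advances in Neural Information Processing Systems, **35**.

[12] Jirak, M., Meister, A. and Reiß, M. (2014). *Adaptive function estimation in nonparametric regression with one-sided errors.* Annals of Statistics, **42**, 1970–2002.

[13] Korostelev, A.P. and Tsybakov, A.B. (1993). *Minimax Theory of Image Reconstruction.* Springer.

[14] Prékopa, A. (1973). *On logarithmic concave measures and functions.* Acta Scientiarum Mathematicarum (Szeged), **34**, 335–343.

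[15] Stone, C.J. (1980). *Optimal rates of convergence for nonparametric estimators.* Annals of Statistics, **8**, 1348–1360.

[16] Xiao, Z., Linton, O.B., Carroll, R.J. and Mammen, E. (2003). *More efficient local polynomial estimation in nonparametric regression with autocorrelated errors.* Journal of the American Statistical Association, **98**, 980–992.

[17] Yang, Y. (2001). *Nonparametric regression with dependent errors.* Bernoulli, **7**, 633–655.
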